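# The Cost of a Superlinear Step for Piecewise Smooth Equations without Lipschitzian Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The piecewise Levenberg–Marquardt method converges superlinearly to possibly nonisolated solutions if the active selections satisfy local error bounds, have no spurious zeros, and have Lipschitzian derivatives. We determine what is lost when the derivatives are only continuous. Consider unconstrained systems of $q$ equations in $p$ unknowns, with $n=\min\{p,q\}$, and deterministic translation-invariant methods that learn the residual and the Jacobian of one active selection at each point they evaluate. The least number of trial points that guarantees a superlinear decrease of the residual in one iteration is exactly $\lfloor\log_2 n\rfloor$ for smooth equations, and exactly $n-1$ for piecewise smooth ones. For $p=q\ge2$, if a method with no trial points and no memory is locally superlinearly convergent at nonsingular solutions, then it diverges from points arbitrarily close to some solution satisfying the error bound. In contrast, a Levenberg–Marquardt variant that stores one number, and evaluates the selection just used at the new iterate, remains locally superlinearly convergent, even with convex constraints.

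**Keywords:** piecewise smooth equation, nonisolated solution, local error bound, Levenberg–Marquardt method, superlinear convergence, lower bound

## 1. INTRODUCTION

This paper concerns local methods for the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

with a mapping $\Phi:\mathbb R^p\to\mathbb R^q$, a nonempty closed convex set $P\subset\mathbb R^p$, and the solution set $U$. We suppose that $\Phi$ is *piecewise smooth* near $\bar u\in U$. This means that $\Phi$ is continuous near $\bar u$ and $\Phi(u)\in\{\Phi^1(u),\dots,\Phi^s(u)\}$ for all $u$, where the selections $\Phi^j$ are continuously differentiable ($C^1$) near $\bar u$. The *smooth* case is $s=1$.

The piecewise Levenberg–Marquardt (LM) method moves from $u\in P$ to $u+v$, where $v$ solves

$$\text{minimize}\quad \tfrac12\|\Phi(u)+G(u)v\|^2+\tfrac12\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

Here $\sigma(u)\ge0$, and for $u$ near $\bar u$,

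$$G(u)\in\{(\Phi^j)'(u)\mid j\in\mathcal A(u)\},\qquad \mathcal A(u)=\{j\mid \Phi^j(u)=\Phi(u)\}. \tag{1.3}$$

Building on [2, 9, 18], Izmailov, Uskov and Yan [11, Theorem 3.1] proved local convergence of this method with the Q-order $\min\{1+\theta,2\}$ for $\sigma(u)=\|\Phi(u)\|^\theta$, $\theta\in(0,2]$. With $U_j=\{u\in P\mid\Phi^j(u)=0\}$, they make three assumptions. The first is the *P-property*: $U_j\subset U$ near $\bar u$ for all $j\in\mathcal A(\bar u)$. The second is the error bound

$$\operatorname{dist}(u,U_j)=O(\|\Phi^j(u)\|)\quad\forall\, j\in\mathcal A(\bar u) \tag{1.4}$$

as $u\in P$ tends to $\bar u$. The third is Lipschitz continuity of the derivatives $(\Phi^j)'$.

In the classical theory, the third assumption only serves to make the rate quadratic. If $P=\mathbb R^p$, $p=q$, and the active Jacobians at $\bar u$ are nonsingular, then continuity of the derivatives suffices for the piecewise Newton iteration $u\mapsto\Psi(u)$ to satisfy

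$$\Phi(\Psi(u))=o(\|\Phi(u)\|)\quad\text{as } u\notin U\text{ tends to }\bar u; \tag{1.5}$$

see [12] and [6, Section 7.2]. One might therefore expect the theorem of [11] to survive without the third assumption, with a superlinear rate, for a better choice of $\sigma$ or for some other subproblem.

We show that it does not, for any subproblem built from $\Phi(u)$ and $G(u)$ alone (Theorem 3.1). Our main result (Theorems 4.1 and 5.1) determines how many additional evaluations restore (1.5). For $P=\mathbb R^p$, $n=\min\{p,q\}$, and deterministic translation-invariant methods that access the problem through $\Phi$ and $G$, the least number of trial points per iteration is as follows.

| Assumptions | Smooth | Piecewise smooth |
|---|---|---|
| P-property, (1.4), Lipschitzian derivatives [11] | $0$ | $0$ |
| Nonsingular active Jacobians, continuous derivatives [6] | $0$ | $0$ |
| P-property, (1.4), continuous derivatives (this paper) | $\lfloor\log_2 n\rfloor$ | $n-1$ |

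In the first two rows, switching between selections costs nothing. In the last row it raises the cost from logarithmic to linear in $n$, even when all the selections have the same zero set.

Earlier work that weakens the Lipschitz assumption gives sufficient conditions for convergence. Hölderian derivatives are treated in [1]. The framework of [8] admits approximation errors of order $o(\operatorname{dist}(u,U))$, but assumes a bound on the step in terms of this unknown distance. The closest result is due to Lee and Wright [14]. For generalized equations with positive semidefinite Jacobian approximations, they obtain superlinear convergence with a uniformly continuous derivative, provided the damping decays slowly enough. We assume no semidefiniteness, and we ask for one method that works for all moduli of continuity.

The lower bounds we know of address other questions, such as the attainable order for highly smooth equations [3, 13], or global complexity with a Lipschitzian Jacobian [19]. Our proofs use two standard tools: the resisting oracle of [15] and the extension theorem of [17].

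Throughout, norms are Euclidean, $B(u,\delta)$ is a closed ball, $e^i$ is the $i$-th coordinate vector, $\operatorname{im}A$ is the range of a matrix $A$, and $t_+=\max\{t,0\}$.

Section 2 defines the class of methods and provides two interpolation lemmas. Section 3 proves divergence of methods without trial points. The lower bounds and the matching upper bounds are in Sections 4 and 5. Section 6 shows that memory restores asymptotic superlinear convergence, and applies this to complementarity systems.

## 2. EVALUATION FRAMEWORK

Until Section 6, let $P=\mathbb R^p$ and $n=\min\{p,q\}$. A *piecewise smooth problem* is a triple $(\Phi,G,\bar u)$ as in Section 1 that satisfies (1.3), (1.4), and the P-property. It is a *smooth problem* if $s=1$.

An evaluation at $u$ returns $D(u)=(\Phi(u),G(u))$. A *method with $N$ trial points* consists of arbitrary mappings $V_0,\dots,V_N$, which define an iteration $\Psi$ by

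$$w^0=0,\qquad w^{\nu+1}=V_\nu\big(D(u+w^0),\dots,D(u+w^\nu)\big),\quad 0\le\nu\le N,\qquad \Psi(u)=u+w^{N+1}. \tag{2.6}$$

The mappings $V_\nu$ need not be continuous or computable, and the trial points $u+w^1,\dots,u+w^N$ may lie anywhere. The method is translation-invariant in the sense that $u$ itself is not an argument of $V_\nu$. Iterations stop at a solution.

The case $N=0$ includes the LM method with $\sigma(u)$ being any function of $D(u)$, the Gauss–Newton method with any rule for truncating singular values based on $D(u)$, and the LP-Newton method [5].

We use Whitney's theorem [17] in the following form. Let $X\subset\mathbb R^p$ be closed, and let $b:X\to\mathbb R^q$ and $B:X\to\mathbb R^{q\times p}$ be continuous. Suppose that for every accumulation point $\bar x$ of $X$,

$$b(x')-b(x)-B(\bar x)(x'-x)=o(\|x'-x\|)\quad\text{as }x,x'\in X\text{ tend to }\bar x. \tag{2.7}$$

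Then there is a $C^1$ mapping $F:\mathbb R^p\to\mathbb R^q$ with $F=b$ and $F'=B$ on $X$.

The next lemma says when the extension can also be made to satisfy the error bound.

**Lemma 2.1:**
*Let $F:\mathbb R^p\to\mathbb R^q$ be $C^1$, with $F(0)=0$, and let $X$ be a closed set containing $0$. Assume that*

$$F(x)\ne0,\qquad \operatorname{dist}(F(x),\operatorname{im}F'(0))=o(\|F(x)\|) \tag{2.8}$$

*as $x\in X\setminus\{0\}$ tends to $0$. Then there is a $C^1$ mapping $\Phi:\mathbb R^p\to\mathbb R^q$ such that $\Phi=F$ and $\Phi'=F'$ on $X$, and $(\Phi,\Phi',0)$ is a smooth problem.*

*Proof*
Let $\Pi$ be the orthogonal projector onto $\operatorname{im}F'(0)$. Set $f=\Pi F$ and $M=f^{-1}(0)\cap B(0,\delta)$. By (2.8), $M\cap X=\{0\}$ for small $\delta>0$.

Prescribe zero values and derivatives on $M$, and the values and derivatives of $(I-\Pi)F$ on $X$. Whitney's conditions on $M\cup X$ need checking only at $0$, where the prescribed derivatives tend to zero. Condition (2.7) is clear for two points of $M$ and for two points of $X$. For $x\in X$ and $x'\in M$, it follows from

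$$\|(I-\Pi)F(x)\|=o(\|f(x)\|)=o(\|f(x)-f(x')\|)=o(\|x-x'\|).$$

We obtain a $C^1$ extension $g$ with values in $\ker\Pi$.

The mapping $\Phi=f+g$ has the required data on $X$, vanishes on $M$, and satisfies $\|\Phi\|\ge\|f\|$. Since $f'(0)$ maps onto $\operatorname{im}\Pi$, the implicit function theorem gives $\operatorname{dist}(u,M)=O(\|f(u)\|)$ as $u\to0$. This is the needed error bound. □

The second lemma places infinitely many finite sets of data in a single problem.

**Lemma 2.2:**
*Let $A\in\mathbb R^{q\times p}$ have a nontrivial kernel. For each $k$, let points $w^{k,0}=0,w^{k,1},\dots,w^{k,L}\in\mathbb R^p$ and mappings $E_k:\mathbb R^p\to\mathbb R^q$, $B_k:\mathbb R^p\to\mathbb R^{q\times p}$ be given. Assume that, as $k\to\infty$, for each $\nu$:*

*(a) $E_k(0)\to0$, the Lipschitz constant of $w\mapsto E_k(w)-Aw$ tends to $0$, and $B_k(w^{k,\nu})\to A$;*

*(b) $E_k(w^{k,\nu})\ne0$, and $\operatorname{dist}(E_k(w^{k,\nu}),\operatorname{im}A)=o(\|E_k(w^{k,\nu})\|)$.*

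*Then there are a smooth problem $(\Phi,\Phi',0)$, with $\Phi$ being $C^1$ on $\mathbb R^p$, and points $u^k\to0$, such that for infinitely many $k$ and all $\nu$,*

$$\Phi(u^k+w^{k,\nu})=E_k(w^{k,\nu}),\qquad \Phi'(u^k+w^{k,\nu})=B_k(w^{k,\nu}).$$

*Proof*
Pass to a subsequence along which each $w^{k,\nu}$ either converges to some $\bar w^\nu$ or tends to infinity. Choose positive $\varepsilon_k\to0$ bounding $\|E_k(0)\|$, the Lipschitz constant in (a), and $\|w^{k,\nu}-\bar w^\nu\|$ for the convergent sequences. Take a unit vector $e\in\ker A$, and set $\zeta_k=\sqrt{\varepsilon_k}$ and $u^k=\zeta_ke$. Call $\{u^k+w^{k,\nu}\mid 0\le\nu\le L\}$ the $k$-th block.

Thin out the sequence so that $\zeta_{k+1}\le\zeta_k/2$. For large $k$, a point of the $k$-th block associated with the limit $\bar w^\nu$ is at distance at least $\zeta_k/4$ from that limit, and from the points of later blocks associated with the same limit. After further thinning, which also separates the points tending to infinity, the blocks are disjoint and contain no $\bar w^\nu$.

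Let $X$ be the union of the blocks and the points $\bar w^\nu$. This set is closed, and the $\bar w^\nu$ are its only accumulation points. Prescribe the required data on the blocks, and the value $A\bar w^\nu$ and derivative $A$ at $\bar w^\nu$.

Write the prescribed values as $Ax+h(x)$. On the $k$-th block, $h(u^k+w)=E_k(w)-Aw$. Thus $h$ has Lipschitz constant at most $\varepsilon_k$ on this block, and $h=O(\varepsilon_k)=o(\zeta_k)$ at its points near any $\bar w^\nu$. This gives (2.7), both within a block and between blocks. Whitney's theorem provides an extension $F$ with $F(0)=0$ and $F'(0)=A$. By (b), it satisfies (2.8), so Lemma 2.1 applies. □

## 3. THE SMOOTH CASE: DIVERGENCE WITHOUT TRIAL POINTS

Call a method *locally superlinearly convergent* at $\bar u$ if, for every $\delta>0$ and every starting point close enough to $\bar u$, the iterates stay in $B(\bar u,\delta)$ and either reach a solution or converge to one Q-superlinearly.

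For $N=0$, this property at nonsingular solutions forces divergence near some singular ones.

**Theorem 3.1:**
*Let $p=q=n\ge2$. Suppose that a method with no trial points is locally superlinearly convergent at $\bar u$ for every smooth problem with nonsingular $\Phi'(\bar u)$.*

*Then there are a smooth problem $(\Phi,\Phi',0)$, with $\Phi$ being $C^1$ on $\mathbb R^n$, and starting points arbitrarily close to $0$, from which the iterates tend to infinity while the norm of the residual never decreases.*

*Proof*
Write $V=V_0$. We first prove, in the spirit of [4], that for every nonsingular $A$,

$$V(Az,A)=-z+o(\|z\|)\quad\text{as } z\to0. \tag{3.9}$$

Suppose that this fails. Then there are $c>0$ and arbitrarily small $z\ne0$ with $\|z+V(Az,A)\|\ge c\|z\|$. We choose such vectors $z^1,z^2,\dots$ recursively.

Let $x^{k,0}=z^k,x^{k,1},\dots$ be the iterates for the equation $Ax=0$. For small $z^k$, they reach $0$ or converge to it superlinearly. Since $x^{k,1}\ne0$, there is $l_k\ge1$ such that

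$$d_k=\min_{0\le i\le l_k}\|x^{k,i}\|>0,\qquad \|x^{k,l_k+1}\|\le8^{-k}d_k.$$

Take $z^{k+1}$ so small that all its iterates lie in $B(0,8^{-k}d_k)$. Define

$$h^k=\sum_{i\ge k}(z^{i+1}-x^{i,l_i+1}),\qquad\text{so that}\quad \|h^k\|\le3\cdot8^{-k}d_k.$$

At the points $h^k+x^{k,i}$, $0\le i\le l_k$, prescribe the values $Ax^{k,i}$ and the derivative $A$. At the origin prescribe $0$ and $A$. On the $k$-th group of points, the values differ from those of $x\mapsto Ax$ by the constant $-Ah^k=o(d_k)$. This group is at distance at least $d_k/3$ from the later groups and from $0$. Hence (2.7) holds, and the data belong to a $C^1$ mapping with a nonsingular zero at $0$.

Since $h^k+x^{k,l_k+1}=h^{k+1}+z^{k+1}$, the groups join into one trajectory of the method. It converges to $0$, but

$$\liminf_{k\to\infty}\frac{\|h^k+x^{k,1}\|}{\|h^k+x^{k,0}\|}\ge c.$$

The tails of this trajectory contradict the hypothesis, and (3.9) follows.

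We now construct the example. Set

$$A_m=\operatorname{diag}(1,\dots,1,m^{-2}),\qquad a^m=e^1-e^n/m,\qquad A=\operatorname{diag}(1,\dots,1,0).$$

By (3.9), for each $m$ there is $\varphi_m>0$ such that

$$\|V(\varphi a^m,A_m)-\varphi me^n\|\le2\varphi\quad\forall\,\varphi\in(0,\varphi_m]. \tag{3.10}$$

Choose nondecreasing integers $m(k)\to\infty$, defined for $k\ge k_0$, with $4\le m(k)\le k$ and $2^{-k}\le\varphi_{m(k)}$. Put

$$b^k=2^{-k}a^{m(k)},\qquad v^k=V(b^k,A_{m(k)}),\qquad x^k=\sum_{i>k}v^i.$$

By (3.10), the series converges, $\|Av^i\|\le2^{1-i}$, and $v^i_n\ge2^{-i-1}m(i)$. With $x^\infty=0$ and $b^\infty=0$, we obtain for $k<k'\le\infty$ that

$$\|x^k-x^{k'}\|\ge2^{-k-2}m(k),\qquad b^k-b^{k'}-A(x^k-x^{k'})=O(2^{-k}).$$

Prescribe the data $(b^k,A_{m(k)})$ at $x^k$, the data $(0,A)$ at $0$, and the data $(b^{k_0},A_{m(k_0)})$ at all points $x^{k_0}+iv^{k_0}$, $i\ge1$. All these points have distinct last coordinates, and $0$ is their only accumulation point. The estimates above give (2.7). Moreover, $\operatorname{dist}(b^k,\operatorname{im}A)\le\|b^k\|/m(k)$, which gives (2.8). Whitney's theorem and Lemma 2.1 yield a smooth problem with these data.

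Started at $x^k$, the method visits $x^{k-1},\dots,x^{k_0}$ with increasing residual norms. It then repeats the step $v^{k_0}$ forever, with a constant residual. □

In particular, no rule for $\sigma(u)$ based on $\Phi(u)$ and $G(u)$ makes the LM method locally superlinearly convergent for all smooth problems, however slowly $\sigma(u)$ tends to zero.

## 4. THE NUMBER OF TRIAL POINTS: LOWER BOUNDS

We will present the method with a Jacobian whose $n$ singular values lie on widely separated scales. Any number $\rho\in\{1,\dots,n\}$ of them could stay away from zero as $u\to\bar u$, and the right step depends on $\rho$.

When a trial step would succeed for rank $m$, we spoil it by a correction of the residual. If eventually $\rho<m$, this correction is explained by slow variation of a continuous derivative. If $\rho>m$, it is explained by a switch to another selection. So each trial excludes only one value of $\rho$. In the smooth case the second explanation is unavailable, and a trial can exclude half of the values.

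**Theorem 4.1:**
*Consider any method (2.6) with $N$ trial points. If $N<n-1$, then there are a piecewise smooth problem, points $u^k\notin U$ tending to $\bar u$, and $c>0$ such that*

$$\|\Phi(u^k+w^{k,\nu})\|\ge c\|\Phi(u^k)\|,\qquad \nu=1,\dots,N+1, \tag{4.11}$$

*where $w^{k,\nu}$ are the displacements generated from $u^k$. In particular, (1.5) fails. The mapping $\Phi$ is continuous on $\mathbb R^p$, and its selections are $C^1$ on $\mathbb R^p$ and have the same zero set.*

*If $N<\lfloor\log_2n\rfloor$, the problem can be taken smooth.*

*Proof*
Set $L=N+1$. We treat the output $w^L$ as one more point to be evaluated.

*Step 1: corrections.* Fix parameters $t=(t_1,\dots,t_{n+1})$ with

$$t_1=2^{-L},\qquad 0<t_{m+1}\le t_m^{4^L},\quad m=1,\dots,n. \tag{4.12}$$

For $1\le m\le n$ and $0\le\nu\le L$, let $\tau_{m,\nu}=t_m^{4^{-\nu}}$. Then $t_m\le\tau_{m,\nu}<1$, and $\tau_{m,\nu}\le t_{m-1}$ if $m\ge2$.

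For $r\in\mathbb R^q$, use the scaled coordinates $y_i=r_i/t_i$, $1\le i\le n$, together with the constant $y_{n+1}=t_{n+1}$. Call $r$ *$(m,\nu)$-admissible* if

$$|y_{m+1}|<g_{m,\nu}(r),\qquad\text{where}\quad g_{m,\nu}(r)=2^{\nu+1}\Big(|y_m|+\tau_{m,\nu}\sum_{i<m}|y_i|\Big). \tag{4.13}$$

Since $g_{m,\nu}\ge2g_{m,\nu-1}$, admissibility persists as $\nu$ grows.

A *correction of type $m$ at stage $\nu\ge1$* is a mapping $\psi:\mathbb R^q\to\mathbb R^q$ that changes only the first coordinate, by the rule

$$y_1\mapsto y_1\pm\tau_{m,\nu}^{-2}\big(|y_{m+1}|-g_{m,\nu-1}(r)\big)_+, \tag{4.14}$$

with a fixed sign. It is the identity near every $(m,\nu-1)$-admissible point.

Let $\partial\psi(r)$ be the matrix obtained by differentiating (4.14) formally, taking the derivatives of $|\cdot|$ and $(\cdot)_+$ at zero to be $1$ and $0$, respectively. For compositions, define $\partial$ by the chain rule.

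The matrix $\partial\psi(r)$ takes finitely many values and differs from the identity only in its first row. Its $(1,1)$ entry is $1$ or $1\pm2^\nu\tau_{m,\nu}^2$ if $m\ge2$, and $1$ or $1\pm2^\nu\tau_{1,\nu}^{-2}$ if $m=1$. By (4.12), these numbers are nonzero, so $\partial\psi(r)$ is nonsingular. If $m<n$, formula (4.14) has no constant term, and $\psi(r)=\partial\psi(r)r$.

*Step 2: answering the evaluations.* Let $J\in\mathbb R^{q\times p}$ have diagonal entries $t_1^2,\dots,t_n^2$ and zeros elsewhere, and let $a=\sum_{i\le n}t_ie^i\in\mathbb R^q$. We maintain mappings $H_1,\dots,H_n$, where $H_m$ is a composition of corrections of type $m$. Initially each is the identity. Define

$$R_{n+1}(w)=t_{n+1}a+Jw,\qquad R_m=H_m\circ R_{m+1},\quad m=n,\dots,1. \tag{4.15}$$

At stage $\nu$, we update these mappings as described below, and then answer the evaluation at $w^\nu$ by $(R_1(w^\nu),\partial R_1(w^\nu))$.

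We also maintain an index $\alpha$, initially $1$, so that after stage $\nu$,

$$R_m(w^i)\text{ is }(m,\nu)\text{-admissible for all }i\le\nu\text{ and }\alpha\le m\le n. \tag{4.16}$$

This holds for $\nu=0$ with no update, because all the $y_i$ equal $t_{n+1}$ at $w^0=0$.

Let $\nu\ge1$. If $R_m(w^\nu)$ is $(m,\nu)$-admissible for all $m\ge\alpha$, change nothing. Otherwise, let $m$ be the largest index for which this fails, and set $r=R_m(w^\nu)$. To *repair at $m$* means to replace $H_m$ by $\psi\circ H_m$, where $\psi$ is given by (4.14) with the sign of $r_1$ (either sign if $r_1=0$).

We claim that a repair preserves all earlier answers and gives (4.16). By (4.16) for $\nu-1$, the new correction is the identity near $R_m(w^i)$ for all $i<\nu$. So none of the mappings $R_l$ and $\partial R_l$ changes at the earlier points.

Next, $y_{m+1}\ne0$ at $r$. This is clear for $m=n$. If $m<n$ and $y_{m+1}=0$, then every correction of type $m$ fixes $R_{m+1}(w^\nu)$, so $r=R_{m+1}(w^\nu)$ is $(m+1,\nu)$-admissible. Then some $y_i$ with $i\le m$ is nonzero, which makes $r$ $(m,\nu)$-admissible, a contradiction.

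Write $\tau=\tau_{m,\nu}$, and let $\tilde y_1$ be the first scaled coordinate of $\psi(r)$. From $|y_{m+1}|\ge g_{m,\nu}(r)\ge2g_{m,\nu-1}(r)$ we get

$$|\tilde y_1|\ge\frac{|y_{m+1}|}{2\tau^2}>0,\qquad |y_l|\le\frac{|y_{m+1}|}{4\tau}\le\frac\tau2|\tilde y_1|\quad(2\le l\le m).$$

The first inequality gives $g_{m,\nu}(\psi(r))\ge4\tau|\tilde y_1|>|y_{m+1}|$. For $i<m$, the second one and $\tau\le t_i$ give

$$|y_{i+1}|<2t_i|\tilde y_1|\le g_{i,0}(\psi(r)).$$

Thus $\psi(r)$ is $(m,\nu)$-admissible, and it is $(i,0)$-admissible for all $i<m$. All corrections of lower types therefore fix it, so that $R_i(w^\nu)=\psi(r)$ for $i\le m$. The mappings $R_i$ with $i>m$ are unchanged. This proves the claim.

We use two strategies.

- *Piecewise smooth case.* Always repair, and keep $\alpha=1$. At most $L\le n-1$ corrections are made, so some type $\rho$ is never used.

- *Smooth case.* Maintain an interval of indices $[\alpha,\beta]$, initially $[1,n]$, such that no correction of type at most $\beta$ has been made. If $m>\beta$, repair. If $m\le\beta$ and $m-\alpha\ge\beta-m$, repair and set $\beta=m-1$. In the remaining case, make no correction and set $\alpha=m+1$, which also gives (4.16). An interval with $d$ indices retains at least $\lfloor d/2\rfloor$ of them. Since $2^L\le n$, the final interval contains some index $\rho$.

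In both cases, after stage $L$ we have an index $\rho=\rho(t)$ such that no correction of type $\rho$ has been made, and $R_m(w^\nu)$ is $(m,L)$-admissible for all $m\ge\rho$ and all $\nu$. Write

$$R_1=K\circ E,\qquad K=H_1\circ\dots\circ H_{\rho-1},\qquad E=R_\rho=R_{\rho+1}.$$

In the smooth case, $K$ is the identity.

*Step 3: estimates for $E$.* In this step, $C$ denotes constants depending only on $n$ and $L$.

Suppose that $\rho<n$, and consider one of the corrections in $E$, of type $m>\rho$ and stage $\nu$. Set $\tau=\tau_{m,\nu}$. Regard the coordinates of its argument as functions of $w$. For $2\le i\le n$, the function $y_i$ has Lipschitz constant $t_i$. If $y_1$ has Lipschitz constant $\Lambda$, then the increment in (4.14) has Lipschitz constant at most

$$\tau^{-2}\big(t_m+2^\nu t_m+2^\nu\tau^4(\Lambda+n)\big)\le C(1+\Lambda)\tau^2,$$

because $t_m\le\tau^4$. The same computation bounds its formal gradient. Induction over the at most $L$ corrections yields

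$$\operatorname{Lip}(E-J)\le C\tau_{\rho+1,L}^2,\qquad \sup_w\|\partial E(w)-J\|\le C\tau_{\rho+1,L}^2, \tag{4.17}$$

where $\operatorname{Lip}$ denotes the Lipschitz constant.

Now let $\rho\le n$ be arbitrary. Fix $w=w^\nu$, and let $y_i$ be the scaled coordinates of $E(w)$. For $m\ge\rho$, the vectors $R_m(w)$ and $E(w)$ differ only in the first coordinate. In scaled form, the difference is a sum of at most $L$ increments of types $i$ with $\rho<i<m$. Each is at most $|y_{i+1}|/t_i$ in absolute value, and $\tau_{m,L}\le t_i$. Admissibility of $R_m(w)$ therefore implies

$$|y_{m+1}|\le C\sum_{i\le m}|y_i|,\qquad \rho\le m\le n.$$

By induction, $|y_i|\le C\sum_{l\le\rho}|y_l|\le C\|E(w)\|/t_\rho$ for $\rho<i\le n+1$. Recalling that $y_{n+1}=t_{n+1}$, we conclude that

$$\|E(w^\nu)\|\ge\frac{t_\rho t_{n+1}}{C},\qquad |E(w^\nu)_i|\le C\frac{t_{\rho+1}}{t_\rho}\|E(w^\nu)\|\quad(i>\rho). \tag{4.18}$$

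The coordinates with $i>n$, if any, are zero.

*Step 4: choice of parameters.* Start from any $t^1$ satisfying (4.12). Obtain $t^{k+1}$ from $t^k$ by keeping its first $\rho(t^k)$ components and decreasing each of the others by a factor of at least $2$, in such a way that (4.12) still holds. Carry out Steps 1–3 afresh for each $t^k$.

Let $\rho=\liminf_k\rho(t^k)$. The components $t^k_1,\dots,t^k_\rho$ are eventually constant. The component $t^k_{\rho+1}$ never increases and is at least halved infinitely often, so it tends to $0$. Keep only the large $k$ with $\rho(t^k)=\rho$.

The mappings $K$ and $\partial K$ are determined by $t_1,\dots,t_\rho$ and by the types, stages and signs of at most $L$ corrections. Passing to a subsequence, we may thus assume that they do not depend on $k$. Let $E_k$ and $w^{k,\nu}$ be the mapping $E$ and the displacements obtained for $t^k$.

*Step 5: construction of the problem.* We claim that there are a smooth problem $(F,F',0)$ and points $u^k\to0$ such that, along a subsequence,

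$$F(u^k+w^{k,\nu})=E_k(w^{k,\nu}),\qquad F'(u^k+w^{k,\nu})=\partial E_k(w^{k,\nu}),\qquad 0\le\nu\le L.$$

If $\rho=n$, then $J$ and $a$ do not depend on $k$, and $E_k(w)=t^k_{n+1}a+Jw$. Take $F(u)=Ju$ and $u^k=t^k_{n+1}\sum_{i\le n}e^i/t_i$.

If $\rho<n$, apply Lemma 2.2 with the matrix $A$ whose only nonzero entries are the diagonal entries $t_1^2,\dots,t_\rho^2$. Condition (a) follows from (4.17), from $J\to A$, and from $E_k(0)=t^k_{n+1}a\to0$. Condition (b) follows from (4.18). This proves the claim.

Define

$$\Phi=K\circ F,\qquad G(u)=\partial K(F(u))F'(u),\qquad \bar u=0.$$

All corrections in $K$ have types less than $n$. By Step 1, $K$ is continuous, $K(r)=\partial K(r)r$, and $\partial K$ takes finitely many nonsingular values $B_1,\dots,B_s$. Hence $\Phi$ is piecewise smooth with the selections $\Phi^j=B_jF$, and (1.3) holds. Each selection has the same zeros as $F$ and inherits its error bound. This gives the P-property and (1.4). In the smooth case, $\Phi=F$ and $G=F'$.

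When started at $u^k$ on this problem, the method receives exactly the answers from Step 2. It therefore generates the displacements $w^{k,\nu}$. By (4.18) and nonsingularity of the $B_j$, the residual norms at all the points $u^k+w^{k,\nu}$ are at least a fixed positive multiple of $t^k_{n+1}$. Since $\|\Phi(u^k)\|=O(t^k_{n+1})$, estimate (4.11) follows. □

## 5. THE NUMBER OF TRIAL POINTS: UPPER BOUNDS

We now show that both bounds in Theorem 4.1 are attained. The steps below are truncated Gauss–Newton steps, used in [20] with a known rank. The splitting of singular values under the error bound goes back to [7].

We need two standard facts, valid for any $P$. First, $\mathcal A(u)\subset\mathcal A(\bar u)$ for $u$ near $\bar u$. Second, $\Phi$ is Lipschitz-continuous near $\bar u$ [10, Theorem 2.1]. Together with the P-property and (1.4), the latter gives

$$\Phi(u)=O(\|\Phi^j(u)\|)\quad\forall\,j\in\mathcal A(\bar u) \tag{5.19}$$

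as $u\in P$ tends to $\bar u$.

**Theorem 5.1:**
*There is a method with $n-1$ trial points that satisfies (1.5) for all piecewise smooth problems. There is a method with $\lfloor\log_2n\rfloor$ trial points that satisfies (1.5) for all smooth problems. Neither uses derivatives at the trial points, and both satisfy $\|\Psi(u)-u\|\le\|\Phi(u)\|^{1/2}$.*

*Proof*
Let $a=\Phi(u)\ne0$ and $A=G(u)$. Take a singular value decomposition $A=\sum_{l\le n}\lambda_l\eta^l(\xi^l)^\top$ with $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Define

$$v^i=-\sum_{l\le i}\frac{\langle a,\eta^l\rangle}{\max\{\lambda_l,\|a\|^{1/2}\}}\,\xi^l,\qquad i=1,\dots,n.$$

Then $\|v^i\|\le\|a\|^{1/2}$. Let $Q_i$ be the orthogonal projector onto the orthogonal complement of $\eta^1,\dots,\eta^i$.

Since there are finitely many selections, it suffices to let $u\to\bar u$ with $a=\Phi^j(u)$ and $A=(\Phi^j)'(u)$ for a fixed $j\in\mathcal A(\bar u)$. Let $\rho$ be the rank of $(\Phi^j)'(\bar u)$, so that $\|Q_\rho A\|=\lambda_{\rho+1}\to0$.

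If $u'\to\bar u$ as well, and $\hat u$ is a projection of $u'$ onto $U_j$, then $\Phi^j(u')=A(u'-\hat u)+o(\|u'-\hat u\|)$. By (1.4),

$$Q_\rho\Phi^j(u')=o(\|\Phi^j(u')\|). \tag{5.20}$$

Taking $u'=u$ shows that $\rho\ge1$. Also, $\lambda_\rho$ stays away from zero. With $\Delta^i=\Phi^j(u+v^i)-a-Av^i$, it follows that

$$v^i=O(\|a\|),\qquad a+Av^i=Q_ia,\qquad \Delta^i=o(\|a\|)\qquad\text{for }i\le\rho, \tag{5.21}$$

$$\|a+Av^i\|\le\|Q_\rho a\|=o(\|a\|)\qquad\text{for }i\ge\rho. \tag{5.22}$$

Combining these with (5.19), we get $\Phi(u+v^\rho)=o(\|a\|)$.

*Piecewise smooth case.* If $n=1$, return $u+v^1$. Otherwise, evaluate $\Phi$ at $u+v^2,\dots,u+v^n$. If the smallest of these residual norms is at most $\lambda_2\|a\|$, return the corresponding point. If not, return $u+v^1$.

If $\rho\ge2$, the smallest residual norm is $o(\|a\|)$ and $\lambda_2$ stays away from zero, so the best trial point is returned for $u$ near $\bar u$. If $\rho=1$, then $\lambda_2\to0$, and either output has residual $o(\|a\|)$.

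*Smooth case.* Say that an index $i$ *passes* if $\|\Delta^i\|\le\lambda_i\|a\|$. Testing this takes one trial point. By (5.21), all $i\le\rho$ pass for $u$ near $\bar u$. If $i\ge\rho$ passes, then $\Phi(u+v^i)=o(\|a\|)$: for $i>\rho$, this follows from (5.22) and $\lambda_i\to0$.

Start with $\alpha=0$ and $\beta=n+1$. While $\beta-\alpha>2$, test $i=\lfloor(\alpha+\beta)/2\rfloor$, and set $\alpha=i$ if it passes and $\beta=i$ if it does not. Each test at least halves $\beta-\alpha-1$, so there are at most $\lfloor\log_2n\rfloor$ tests. At the end, $\alpha<n$ and $\rho\le\beta-1\le\alpha+1$.

If $\alpha=0$, then $\rho=1$, and we return $u+v^1$. Otherwise, $b=\Phi(u+v^\alpha)$ has already been computed. Return $u+v^{\alpha+1}$ if $\|Q_\alpha b\|>\|b\|/2$, and $u+v^\alpha$ if not.

If $\rho\le\alpha$, then (5.20) shows that $u+v^\alpha$ is returned. Its residual is $o(\|a\|)$, because $\alpha$ has passed. If $\rho=\alpha+1$, either $u+v^\rho$ is returned, or (5.21) gives

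$$\|b\|\le2\|(I-Q_\alpha)b\|=2\|(I-Q_\alpha)\Delta^\alpha\|=o(\|a\|).$$

Thus (1.5) holds in every case. □

Both methods are locally convergent, since near $\bar u$ the residuals decrease geometrically and the steps are summable. The assumptions also hold at the limit, so the residuals converge to zero Q-superlinearly.

If the selection active at $u$ can be evaluated at other points, the bisection method can be applied to that selection, and (5.19) gives (1.5). The gap between $\lfloor\log_2n\rfloor$ and $n-1$ is thus the cost of having no control over which selection answers an evaluation.

We do not determine the exact counts for a general set $P$, or for randomized methods.

## 6. EFFECT OF MEMORY, WITH AN APPLICATION TO COMPLEMENTARITY SYSTEMS

Theorem 4.1 also applies to the first iterates of any deterministic translation-invariant algorithm with memory that evaluates $D$ once per iteration, since these iterates can be regarded as trial points. It does not prevent such an algorithm from converging superlinearly later on. We now show that one stored number suffices for this, if the selection just used can be evaluated at the new iterate. In the smooth case this requires no additional evaluation.

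Let $P$ again be any nonempty closed convex set, and fix $\mu_0>0$. Given $u^k\in P\setminus U$, choose $j\in\mathcal A(u^k)$, and let $v^k$ solve

$$\text{minimize}\quad\|\Phi^j(u^k)+(\Phi^j)'(u^k)v\|+\mu_k\|v\|\quad\text{subject to}\quad u^k+v\in P. \tag{6.23}$$

Set $u^{k+1}=u^k+v^k$, and compute

$$\ell_k=\|\Phi^j(u^k)+(\Phi^j)'(u^k)v^k\|,\qquad \varepsilon_k=\|\Phi^j(u^{k+1})-\Phi^j(u^k)-(\Phi^j)'(u^k)v^k\|.$$

If $\ell_k>2\varepsilon_k$, set $\mu_{k+1}=\mu_k/2$. Otherwise, set $\mu_{k+1}=\mu_k$.

Comparing optimality conditions shows that a nonzero $v^k$ solves (1.2) with $\sigma=\mu_k\ell_k/\|v^k\|$. So this is an LM method with an implicitly defined parameter. A related model, with an unsquared residual and a quadratic regularizer, appears in [16].

**Theorem 6.1:**
*Let $\Phi$ be piecewise smooth near $\bar u\in U$, and let the P-property and (1.4) hold.*

*Then, for every $\delta>0$ and every $u^0\in P$ close enough to $\bar u$, any sequence generated by this algorithm stays in $B(\bar u,\delta)$, and either reaches a solution or converges to one Q-superlinearly. If the derivatives of the selections are Hölder-continuous near $\bar u$ with exponent $\gamma\in(0,1]$, the Q-order is at least $1+\gamma$.*

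*Proof*
Let $\kappa>0$ and $M\ge1$ be constants for (1.4) and (5.19), and set $\bar\mu=\min\{\mu_0,1/(12\kappa)\}$. Let $\omega$ be the largest of the moduli of continuity of $(\Phi^j)'$, $j\in\mathcal A(\bar u)$, on $B(\bar u,2\delta)$. Reduce $\delta$ so that all the local properties hold on this ball, and so that $\bar\omega=\omega(4\delta)$ satisfies $6\kappa\bar\omega\le1$ and $6M\bar\omega\le\bar\mu$. Write $\varphi_k=\|\Phi(u^k)\|$.

Suppose that $\mu_k\ge\bar\mu$. Comparison with $v=0$ in (6.23) gives $\ell_k\le\varphi_k$ and $\|v^k\|\le\varphi_k/\bar\mu$. If $u^k,u^{k+1}\in B(\bar u,\delta)$, then $\varepsilon_k\le\omega(\|v^k\|)\|v^k\|$, and hence

$$\varphi_{k+1}\le M(\ell_k+\varepsilon_k)\le2M\varphi_k.$$

If $\mu_k$ is not halved, we have the stronger estimate

$$\varphi_{k+1}\le3M\varepsilon_k\le\frac{3M}{\bar\mu}\,\omega(\varphi_k/\bar\mu)\,\varphi_k\le\frac12\varphi_k. \tag{6.24}$$

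We next show that no halving occurs when $\mu_k\le1/(6\kappa)$. Let $\hat u$ be a projection of $u^{k+1}$ onto $U_j$. Then $\hat u\in B(\bar u,2\delta)$, and $d=\|\hat u-u^{k+1}\|\le\kappa(\ell_k+\varepsilon_k)$. The linearized residual at $v=\hat u-u^k$ has norm at most $\varepsilon_k+\bar\omega d$. Comparison with this $v$ in (6.23) gives

$$\ell_k\le\varepsilon_k+(\bar\omega+\mu_k)d\le\varepsilon_k+\tfrac13(\ell_k+\varepsilon_k),$$

that is, $\ell_k\le2\varepsilon_k$.

Consequently, as long as the iterates stay in $B(\bar u,\delta)$, we have $\mu_k\ge\bar\mu$, there are at most $h=\log_2(\mu_0/\bar\mu)$ halvings, and

$$\bar\mu\|v^k\|\le\varphi_k\le(4M)^h2^{-k}\varphi_0.$$

If $u^0$ is close enough to $\bar u$, induction shows that the iterates never leave this ball. If they do not terminate, they converge to some $u^*\in U$.

For large $k$, estimate (6.24) holds, and so $\|u^k-u^*\|\le2\varphi_k/\bar\mu$. Also $\varphi_k=O(\|u^k-u^*\|)$, by Lipschitz continuity of $\Phi$. Both assertions on the rate now follow from (6.24). □

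Finally, consider the complementarity system

$$a(x)=0,\quad b(x)\ge0,\quad c(x)\ge0,\quad d(x)\ge0,\quad\langle c(x),d(x)\rangle=0,$$

with data that are only $C^1$ near a solution $\bar x$. Following [11, Section 5], write it as (1.1) with

$$\Phi(x,y,z,\lambda)=(a(x),\ \min\{y,z\},\ c(x)-y,\ d(x)-z,\ b(x)-\lambda),$$

and with $P$ defined by $y,z,\lambda\ge0$. A selection $\Phi^I$ replaces $\min\{y_i,z_i\}$ by $y_i$ for $i\in I$ and by $z_i$ for $i\notin I$. Its zeros in $P$ are zeros of $\Phi$, so the P-property holds.

Let $X_I$ be the branch defined by $a(x)=0$, the three nonnegativity constraints, $c_i(x)=0$ for $i\in I$, and $d_i(x)=0$ for $i\notin I$. Assume the piecewise error bound of [9, 11]: for each branch containing $\bar x$, the distance to $X_I$ is bounded near $\bar x$ by a multiple of the violation of these constraints.

For $u=(x,y,z,\lambda)\in P$, this violation is $O(\|\Phi^I(u)\|)$. If $\hat x$ is a projection of $x$ onto $X_I$, then $(\hat x,c(\hat x),d(\hat x),b(\hat x))$ is a zero of $\Phi^I$ in $P$, within $O(\|\Phi^I(u)\|)$ of $u$. This proves (1.4), and Theorem 6.1 applies. All the selections are computed from the same values of $a,b,c,d$, so the algorithm needs one evaluation of the data and their derivatives per iteration.
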